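# Paying Only for the Label: Tight Composition and Optimal Noise for the Private Argmax

Claude

*Autonomous unpublished manuscript*

## Abstract

Rinberg et al. compared Generalized Gaussian (GG) noise laws, with density proportional to $e^{-|x|^\beta}$, for vote aggregation in PATE. They found $\beta=2$ about as good as any other shape. Their accounting charges each query for a noisy vote count, although only a label is released. We ask what $T$ labels really cost when $T$ is large, and which aggregator is most accurate at that cost.

We determine the exact limiting privacy curve of the GG argmax under adaptive composition. With this accounting, the Gaussian is not even locally optimal for two classes, and the best shape for $N$ classes grows as $2\ln\ln N$. We then find the best accuracy of any aggregator at every vote gap: it follows a sine law, attained by one explicit mechanism. For contests between two classes, this law is also optimal, at the same Kullback–Leibler budget, among mechanisms that answer all queries jointly.

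## 1 Introduction

Private Aggregation of Teacher Ensembles (PATE) [1, 2] labels public data by polling models trained on sensitive data. For each query it perturbs the vote counts and publishes the winning class. Training a student takes many labels, so privacy under many compositions determines the noise level.

Rinberg, Shumailov, Singhal, Cummings and Papernot [3] proposed GGNMax, which perturbs the counts with scaled samples from

$$f_\beta(x)=\frac{e^{-|x|^\beta}}{2\Gamma(1+1/\beta)},\qquad \beta\ge1. \tag{1}$$

They also introduced *Hardmax utility*, the probability of returning the true winner. They plotted it against the gap to the runner-up and compared shapes by the area under this curve.

In that comparison, each label is charged as much as the scalar GG mechanism. A label reveals less than a count, and the saving depends on $\beta$. This raises our question: **if we pay only for the labels, which noise, and which aggregator, has the best Hardmax utility?**

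Let $\mu$ be the Gaussian privacy parameter corresponding to $(\epsilon,\delta)$. Suppose that $k$ classes are in contention and the leader is $g$ votes ahead. We show that the best accuracy that can be guaranteed is asymptotically

$$\sin^2\left(\min\left\{\arcsin\frac1{\sqrt k}+\frac{\mu g}{2\sqrt T},\ \frac\pi2\right\}\right).$$

No member of the GG family attains this curve.

### 1.1 Related Work

The worst-case analysis of the Gaussian argmax in [2] charges for the whole noisy histogram. That paper also gives data-dependent bounds, whereas our guarantees hold for every database. Koskela et al. [4] and Lebensold et al. [5] analyze noisy argmax when one record may change every score.

Work on choosing the noise has mostly concerned numerical outputs. Zhang et al. [6] optimize the GG shape for vector queries, and Alghamdi et al. [7] minimize Fisher information in the high-composition regime. Ganesh and Zhao [8] use a growing $\beta$ to control the largest noise coordinate, which is also the source of our $\ln\ln N$. The bounded noise of Dagan and Kur [9] gives error $O(\sqrt T)$ with certainty. Thus the order $\sqrt T$ of a sufficient gap is not new. Our contribution is the exact accuracy curve, with matching lower bounds.

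Several one-bit ingredients are known. Jin and Dai [10] show that taking signs amplifies the privacy of Gaussian noise. Kipnis and Duchi [11] study the Fisher information of a thresholded sample, including for GG shapes in $[1,2]$. Chen and Varshney [12] obtain a sinusoidal response as the optimal one-bit quantizer in a non-private estimation problem. D'Oliveira et al. [13] optimize a single private binary answer through its distance to the decision boundary.

Our limit theorem applies Lindeberg's method to the central limit phenomenon of Dong et al. [14]. Our bound for joint mechanisms follows the information-theoretic approach to fingerprinting [15, 16].

### 1.2 Our Contributions

1. **Tight accounting for GGNMax.** We identify its limiting privacy curve for every $\beta$ and $N$ (Section 3). Gaussian noise supports at least $\pi/2$ times as many queries as count accounting allows.
2. **The best shape.** For two classes, increasing $\beta$ past 2 improves the area under the utility curve. For many classes, the best $\beta$ is asymptotic to $2\ln\ln N$ (Section 4).
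3. **The best aggregator.** We prove the sine law, and show that noisy argmax with cosine noise comes within $N^{-1/2}$ of it in the worst case (Section 5).
4. **Joint mechanisms.** For two-way contests, correlating the answers cannot improve the sine law at a fixed Kullback–Leibler (KL) budget (Section 5.2).

## 2 Preliminaries

### 2.1 Differential Privacy

For laws $P\ll Q$, let $\mathsf H_\epsilon(P\|Q)=\mathbb E_Q(dP/dQ-e^\epsilon)_+$. The *privacy curve* of a mechanism is the supremum of $\mathsf H_\epsilon$ over its output laws on ordered pairs of neighboring databases. The mechanism is $(\epsilon,\delta)$-DP when this supremum is at most $\delta$.

The pair $\mathcal N(\nu,1),\mathcal N(0,1)$ has curve

$$\delta_\nu(\epsilon)=\Phi(\nu/2-\epsilon/\nu)-e^\epsilon\Phi(-\nu/2-\epsilon/\nu),$$

which is continuous and strictly increasing in $\nu$. We fix $\epsilon\ge0$ and $0<\delta<1$, and define $\mu$ by $\delta_\mu(\epsilon)=\delta$.

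### 2.2 Vote Aggregation

A database is a finite multiset of teachers. Each teacher votes for one of $N\ge2$ classes on each query. As in the analysis of GGNMax in [3], neighbors differ by adding or removing one record, here a teacher. Section 5.3 treats replacing a teacher.

An *aggregator* is a randomized map from a histogram $c$ to a label. It is applied, with fresh randomness, to $T$ adaptively chosen queries, and it may depend on $T$. Privacy refers to the whole transcript and the worst-case analyst.

GGNMax outputs $\arg\max_i(c_i+\sigma X_i)$, where the $X_i$ are independent with density $f=f_\beta$. We write $F$ for their distribution function, $\bar F=1-F$, $S=-f'/f$, and $M_n=\max_{i\le n}X_i$.

### 2.3 Hardmax Utility

The *gap* of a histogram is its largest count minus its second largest. Fix any sequence $K_T$ with $K_T/\sqrt T\to\infty$. A *contender* is a class with $c_i>\max_jc_j-K_T$.

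**Definition 1.** For $g>0$ and $2\le k\le N$, let $U_k(g)$ be the infimum of the probability of returning the leader, over histograms with gap at least $g$ and at most $k$ contenders.

Thus $U_N$ restricts only the gap. We measure gaps as $g=x\sqrt T/\mu$ and let $T\to\infty$ with $x$ and $N$ fixed. Limits in $N$ are taken afterwards.

## 3 GGNMax and Its Privacy Guarantees

For $z\in\mathbb R^N$, let $Y_z=\arg\max_i(z_i+X_i)$. Define the *label information*

$$B_{\beta,N}=\sup_z\ \mathbb E\Big[\mathbb E[S(X_1)\mid Y_z]^2\Big].$$

This is the largest Fisher information that the label carries about one count.

**Theorem 1.** *Fix $\beta\ge1$, $N\ge2$ and $\nu>0$. If $\sigma\sim\sqrt{TB_{\beta,N}}/\nu$, then the privacy curve of $T$ adaptive uses of GGNMax converges pointwise to $\delta_\nu$.*

The likelihood ratio of the label is a conditional expectation of that of the noisy count. This gives an expansion that is uniform over histograms, and hence valid under adaptivity. The proof is in Appendix A.

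Count accounting has the same limit with $B_{\beta,N}$ replaced by

$$J_\beta=\mathbb E S(X_1)^2=\beta^2\,\Gamma(2-1/\beta)/\Gamma(1/\beta).$$

**Proposition 2.** *$B_{\beta,N}$ is nondecreasing in $N$, and*

$$B_{\beta,N}\le B_\beta:=\sup_x\frac{f(x)^2}{F(x)\bar F(x)}.$$

*If $\beta>1$, then $B_{\beta,N}\to B_\beta$. If $\beta\le2$, then $B_\beta=\Gamma(1+1/\beta)^{-2}$. Moreover, $B_{2,2}=2/\pi$.*

Since $J_2=2$ and $B_2=4/\pi$, label accounting permits at least $\pi/2$ times as many Gaussian queries for every $N$. For $N=2$ the factor is $\pi$.

## 4 Choosing the Shape for Private Argmax

By Theorem 1, the least private scale is asymptotic to $\sqrt{TB_{\beta,N}}/\mu$. (Theorem 4(a) below excludes scales $o(\sqrt T)$.) At a given gap, accuracy is lowest when all losing classes are tied. Hence

$$U_N(x\sqrt T/\mu)\to\Pr\left[X_N+x/\sqrt{B_{\beta,N}}>M_{N-1}\right].$$

Following the area criterion of [3], we integrate the limiting error over $x>0$. Since $\mathbb E(M_{N-1}-X_N)_+=\mathbb EM_N$, this *error area* is

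$$A_{\beta,N}=\sqrt{B_{\beta,N}}\ \mathbb EM_N.$$

Let $E_1(u)=\int_u^\infty v^{-1}e^{-v}\,dv$ and $\kappa=\max_{u>0}e^{-2u}/E_1(u)\approx0.663$.

**Theorem 3.**

*(a) For two classes,*

$$\frac{d}{d\beta}\ln A_{\beta,2}\Big|_{\beta=2}=\tfrac12+\ln2-\sqrt2\ln(1+\sqrt2)\approx-0.053.$$

*With $J_\beta$ in place of $B_{\beta,2}$, the derivative is $\frac34(1+\ln2)-\sqrt2\ln(1+\sqrt2)\approx+0.023$.*

*(b) As $N\to\infty$,*

$$\inf_{\beta\ge1}A_{\beta,N}\sim\sqrt{e\kappa\ln\ln N}.$$

*A sequence $\beta_N$ attains this asymptotic value if and only if $\beta_N\sim2\ln\ln N$.*

The proof is in Appendix B. By part (a), the accounting method decides which side of the Gaussian is better. Count accounting favors $\beta$ slightly below 2, the direction also seen in the two-class simulations of [3]. Tight accounting favors $\beta$ above 2.

## 5 Optimal Aggregation for PATE

Define

$$u_k(x)=\sin^2\left(\min\{\arcsin k^{-1/2}+x/2,\ \pi/2\}\right),\qquad u_\infty(x)=\sin^2\left(\min\{x,\pi\}/2\right).$$

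**Theorem 4 (Sine law).** *Fix $N\ge2$.*

*(a) Every sequence of aggregators that is $(\epsilon,\delta)$-DP for $T$ queries satisfies*

$$\limsup_{T\to\infty}U_k(x\sqrt T/\mu)\le u_k(x)\qquad\text{for all }x>0,\ 2\le k\le N.$$

*(b) With suitable parameters, Algorithm 1 is $(\epsilon,\delta)$-DP for all large $T$, and $U_k(x\sqrt T/\mu)\to u_k(x)$ for all these $x$ and $k$ simultaneously.*

The idea behind (a) is that one vote can move $\arcsin\sqrt p$, where $p$ is the probability of a label, by only about $\mu/(2\sqrt T)$. Algorithm 1 moves at this speed. The proofs for this section are in Appendix C.

### 5.1 The SineMax and CosMax Mechanisms

For $\lambda,\eta>0$, define a symmetric distribution function $G$ by its quantiles:

$$G^{-1}(p)=\frac{\arcsin(2p-1)}{\lambda}+\frac1\eta\ln\frac p{1-p}. \tag{2}$$

The first term alone gives the density $\frac\lambda2\cos\lambda x$ on an interval of length $\pi/\lambda$. The second adds thin tails, which keep the privacy loss finite.

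> **Algorithm 1: SineMax$(c;\lambda,\eta,\omega,K)$**
>
> 1. Add independent $\mathcal N(0,\omega^2)$ noise to the counts, obtaining $\tilde c$.
> 2. Form the shortlist $\mathcal L=\{i:\tilde c_i\ge\max_j\tilde c_j-K/2\}$. If it has one member, output that member.
> 3. Let $a$ maximize the true count in $\mathcal L$, and let $g$ be the gap of the true counts in $\mathcal L$.
> 4. Output $a$ with probability $G\big(G^{-1}(1/|\mathcal L|)+g\big)$. Otherwise output a uniformly random other member of $\mathcal L$.

One can also keep the noisy argmax and change only its noise. *CosMax* adds independent samples from $G$ to the counts and returns the largest.

**Proposition 5.** *For all $N$, $T$ and $\alpha>1$, the order-$\alpha$ Rényi divergence between neighboring transcripts of CosMax is at most $\frac\alpha2e^{(\alpha+1)\eta}T\lambda^2$. For $x>0$ and $0<\gamma<1$,*

$$U_N\left(\frac x\lambda+\frac2\eta\ln\frac{2N}\gamma\right)\ge u_\infty(x)-\gamma\ge u_N(x)-N^{-1/2}-\gamma.$$

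*With $\eta=T^{-1/4}$ and a suitable $\lambda\sim\mu/\sqrt T$, CosMax is $(\epsilon,\delta)$-DP for all large $T$, uniformly in $N$.*

The cosine density has infinite Fisher information, so minimizing the cost of the noisy counts would not lead to it.

| Aggregator and accounting | $N=2$ | $N=10$ | $N\to\infty$ |
|---|---|---|---|
| Gaussian, count accounting | $0.564$ | $1.539$ | $\sqrt{2\ln N}$ |
| Gaussian, label accounting | $0.318$ | $\le1.228$ | $\sqrt{(4/\pi)\ln N}$ |
| Best GG shape, label accounting | $<1/\pi$ | $\le1.228$ | $\sqrt{e\kappa\ln\ln N}$ |
| SineMax (optimal) | $0.285$ | $0.949$ | $\pi/2$ |

*Table 1: Limiting error areas. The last row is $\arccos N^{-1/2}-\sqrt{N-1}/N$. At a fixed area measured in votes, the number of queries is proportional to the inverse square of the entry.*

Identically distributed independent noise cannot attain the whole sine law when $N=2$. The rescaled difference of the two noises would have to converge to the density $\frac12\cos x$. Such a difference has a nonnegative characteristic function, but that of the limit is $\cos(\pi t/2)/(1-t^2)$, which is negative at $t=4$.

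### 5.2 Answering All Queries Jointly

A more general mechanism could read every vote on every query, reweight the teachers and correlate its answers. For two-way contests, this does not improve the guarantee.

**Theorem 6.** *Let $\mathcal M_T$ be any mechanism from databases to labels for $T$ fixed queries such that, uniformly in the database $D$ and the teacher $\xi$,*

$$\mathrm{KL}\big(\mathcal M_T(D\cup\{\xi\})\,\|\,\mathcal M_T(D)\big)\le\mu^2/2+o(1). \tag{3}$$

*Let $x>0$ and $n_T/\sqrt T\to\infty$. Then there are a database of $n_T$ teachers voting only for classes 1 and 2, and a query with gap at least $x\sqrt T/\mu$, whose label is correct with probability at most $u_2(x)+o(1)$.*

Condition (3) follows from $\mu$-Gaussian DP [14]. SineMax satisfies it too, so the bound is sharp. A single $(\epsilon,\delta)$ guarantee does not imply (3).

### 5.3 Replacing a Teacher

In [1, 2], changing a training example may move a teacher's vote between classes. Define $B^{\rm rep}_{\beta,N}$ like $B_{\beta,N}$, with $S(X_1)-S(X_2)$ in place of $S(X_1)$.

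**Proposition 7.** *Suppose neighbors differ by replacing one teacher.*

*(a) Theorem 1 holds with $B^{\rm rep}_{\beta,N}$. We have $B^{\rm rep}_{2,2}=8/\pi$ and $B^{\rm rep}_{2,N}\le3.24$ for all $N$, whereas count accounting charges $2J_2=4$.*

*(b) The best limit of $U_k(x\sqrt T/\mu)$ lies between $u_k(x/2)$ and $u_k((k-1)x/k)$. In particular, SineMax is optimal for $k=2$ and every $N$.*

## 6 Conclusion

When the private argmax is charged only for its labels, the ranking of GG shapes changes, and the best aggregator lies outside the family. Its accuracy follows an explicit sine law, and a gap of $\pi\sqrt T/\mu$ suffices for vanishing error with any fixed number of classes.

Our optimality statements are asymptotic in $T$, and we have not tested the mechanisms experimentally. With three or more contenders, the exact curve remains open under replacement and for joint mechanisms.

## A Omitted Privacy Proofs

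### A.1 A Limit Theorem for Adaptive Composition

**Lemma 8.** *Consider a sequence of transcript laws $P\ll Q$. Let $R_t$ be the likelihood ratio of step $t$ given the past. Suppose that under $Q$, given any past,*

$$\mathbb E(R_t-1)^2\le v_t,\qquad \mathbb E|R_t-1|^3\le m_t,$$

*where $v_t,m_t$ are deterministic, $\sum v_t\to\nu^2>0$ and $\sum(m_t+v_t^2)\to0$. Then $\mathsf H_\epsilon(P\|Q)\le\delta_\nu(\epsilon)+o(1)$, uniformly over such pairs. If the conditional second moments equal $v_t$, then $\mathsf H_\epsilon(P\|Q)\to\delta_\nu(\epsilon)$.*

*Proof.* For a standard normal $Z$ with density $\varphi$, put

$$C(z,s)=\mathbb E(ze^{\sqrt sZ-s/2}-e^\epsilon)_+=z\Phi(d+\sqrt s)-e^\epsilon\Phi(d),\qquad d=\frac{\ln z-\epsilon-s/2}{\sqrt s}.$$

Then $C(1,\nu^2)=\delta_\nu(\epsilon)$, and differentiation gives

$$C_s=\tfrac12z^2C_{zz}=\frac{e^\epsilon\varphi(d)}{2\sqrt s},\qquad zC_z-C=e^\epsilon\Phi(d).$$

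Fix $0<\tau<1$. Integrating $C_s$ gives

$$0\le C(z,\tau)-(z-e^\epsilon)_+\le e^\epsilon\sqrt\tau. \tag{4}$$

For $\tau\le s\le\nu^2+2$, the functions $C_s$, $C_{ss}$ and $z^3C_{zzz}$ are bounded uniformly in $z$. We claim that, for a constant $L$ and all $r\ge0$,

$$\big|C(zr,s)-C(z,s)-(r-1)zC_z-(r-1)^2C_s\big|\le L|r-1|^3.$$

For $r\ge\frac12$ this is Taylor's theorem. For $r<\frac12$, convexity places $C(zr,s)-C(z,s)-(r-1)zC_z$ between $0$ and its value at $r=0$, which is at most $e^\epsilon$. The claim follows because $|r-1|^3\ge\frac18$.

Let $Z_t=R_1\cdots R_t$. Each $R_t$ has conditional mean 1, and $C_s\ge0$. After enlarging $L$, we get

$$\mathbb E_Q\,C(Z_t,s)\le\mathbb E_Q\,C(Z_{t-1},s+v_t)+L(m_t+v_t^2).$$

Iterate backwards from the last step with $s=\tau$. By (4),

$$\mathsf H_\epsilon(P\|Q)\le C\big(1,\tau+\textstyle\sum v_t\big)+L\sum(m_t+v_t^2).$$

If the second moments equal $v_t$, each step also holds in reverse with error $-L(m_t+v_t^2)$, and (4) costs a further $e^\epsilon\sqrt\tau$. Pass to the limit, then let $\tau\to0$. ∎

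### A.2 Proof of Theorem 1

Put $r_h(x)=f(x-h)/f(x)$. For $0<|h|\le1$,

$$|r_h(x)-1|/|h|\le\beta(|x|+1)^{\beta-1}e^{\beta(|x|+1)^{\beta-1}}.$$

By dominated convergence, $(r_h-1)/h\to S$ in $L^3(f)$.

Given the past, neighboring databases produce histograms $c$ and $c\pm e_a$. With $h=\pm1/\sigma$, the likelihood ratio of the label is $R=\mathbb E[r_h(X_a)\mid Y_{c/\sigma}]$. Conditional expectation contracts $L^2$ and $L^3$. So, uniformly in $c$ and $a$,

$$\mathbb E(R-1)^2=\sigma^{-2}\Big(\mathbb E\big[\mathbb E[S(X_a)\mid Y_{c/\sigma}]^2\big]+o(1)\Big),\qquad \mathbb E|R-1|^3=O(\sigma^{-3}).$$

Lemma 8 gives the upper bound.

For the lower bound, the quantity whose supremum is $B_{\beta,N}$ equals

$$I(z)=\sum_j\frac{\mathbb E[S(X_1)\mathbf 1\{Y_z=j\}]^2}{\Pr[Y_z=j]}. \tag{5}$$

It is continuous, since ties have probability zero and the denominators are positive. It is also invariant under a common shift, so we may take $z\ge0$. Use the histogram $\lfloor\sigma z\rfloor$ on every query, and add a teacher who always votes for class 1. The equality case of Lemma 8 gives the Gaussian curve with parameter $\nu\sqrt{I(z)/B_{\beta,N}}$. Take the supremum over $z$. ∎

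Taking $R=r_h(X_a)$ instead gives the stated limit for count accounting.

### A.3 Proof of Proposition 2

Monotonicity follows from (5) by sending the score of an additional class to $-\infty$.

The label is determined by $X_2,\dots,X_N$ and one bit $\mathbf 1\{X_1>y\}$, where $y$ depends on those variables. Since $\mathbb E[S(X_1)\mathbf 1\{X_1>y\}]=f(y)$ and $\mathbb ES(X_1)=0$, this bit has information $f(y)^2/(F(y)\bar F(y))$. Jensen's inequality gives $B_{\beta,N}\le B_\beta$.

Conversely, take scores $(z,0,\dots,0)$ and keep only whether class 1 wins. This gives

$$B_{\beta,N}\ge\sup_z\frac{w'(z)^2}{w(z)(1-w(z))},\qquad w(z)=\mathbb E\bar F(M_{N-1}-z),\quad w'(z)=\mathbb Ef(M_{N-1}-z), \tag{6}$$

with equality when $N=2$. For fixed $\beta>1$, Lemma 9 below shows that $M_{N-1}$, suitably centered, tends to zero in probability. Thus $B_{\beta,N}\to B_\beta$.

Now let $\beta\le2$. The variable $|X_1|^\beta+|X_2|^\beta$ is Gamma with shape $2/\beta\ge1$, so it stochastically dominates a unit exponential. For $x>0$,

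$$4F(x)\bar F(x)=\Pr[\max(|X_1|,|X_2|)>x]>\Pr[|X_1|^\beta+|X_2|^\beta>2x^\beta]\ge e^{-2x^\beta}.$$

Hence $f^2/(F\bar F)$ has its unique maximum $4f(0)^2$ at zero. For $\beta=2$, the difference $X_1-X_2$ has the law of $\sqrt2X_1$, so $B_{2,2}=B_2/2$. ∎

## B Proofs for the Choice of Shape

### B.1 Proof of Theorem 3(a)

Let $\Psi(\beta,z)$ be the ratio in (6) for $N=2$. Both $\Psi$ and $\partial_\beta\Psi$ are jointly continuous. Hölder's inequality gives $w'\le\|S\|_4\min(w,1-w)^{3/4}$. So $\Psi\to0$ as $|z|\to\infty$, uniformly for $\beta$ near 2, and the supremum may be restricted to a compact interval.

At $\beta=2$ the unique maximizer is $z=0$, by Appendix A.3. By the envelope theorem, $B_{\beta,2}$ and $\Psi(\beta,0)$ have the same derivative at $\beta=2$.

Put $a=1/\beta$. Then $\sqrt{\Psi(\beta,0)}=2\int f^2=2^{-a}/\Gamma(1+a)$. Averaging over signs gives $\mathbb EM_2=\frac12\mathbb E\max(|X_1|,|X_2|)$. The variables $|X_i|^\beta$ are Gamma$(a)$, so the Beta–Gamma decomposition yields

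$$\mathbb EM_2=\frac{\Gamma(3a)}{\Gamma(a)^2}\int_{1/2}^1y^{2a-1}(1-y)^{a-1}\,dy.$$

Substituting $y=1-s^2$, the logarithmic derivative of the integral at $a=\frac12$ is

$$\ell=\sqrt2\int_0^{1/\sqrt2}\big(2\ln(1-s^2)+2\ln s\big)\,ds=4\sqrt2\ln(1+\sqrt2)-3\ln2-6.$$

The digamma function satisfies $\psi(3/2)-\psi(1/2)=2$. Therefore $\frac d{da}\ln A_{\beta,2}=4-\ln2+\ell$. With $J_\beta=\Gamma(2-a)/(a^2\Gamma(a))$ in place of $B_{\beta,2}$, the derivative is $3+\ell$. Multiply each by $da/d\beta=-\frac14$. ∎

### B.2 Proof of Theorem 3(b)

We have $\frac12\le f(0)\le1$ and

$$\bar F(u^{1/\beta})=\frac{f(0)}\beta\int_u^\infty v^{1/\beta-1}e^{-v}\,dv. \tag{7}$$

For $u\ge1$, this lies between $e^{-u}/(2\beta(u+1))$ and $e^{-u}/\beta$. Put $\Lambda=\ln\ln N$ and $m_\pm=(\ln N\pm3\Lambda)^{1/\beta}$.

**Lemma 9.** *As $N\to\infty$, uniformly in $1\le\beta\le\ln N$,*

$$\Pr[M_{N-1}>m_+]\to0,\qquad \Pr[M_{N-1}<m_-]\le N^{-1/3},$$

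$$\beta(m_+-m_-)=O\big(\Lambda(\ln N)^{1/\beta-1}\big),\qquad \mathbb EM_N\sim e^{\Lambda/\beta}.$$

*Proof.* The tail bounds give $N\bar F(m_+)\le e^{-3\Lambda}$ and, for large $N$, $(N-1)\bar F(m_-)\ge\frac13\ln N$. These prove the first two claims. The third is the mean value theorem. Finally, $|X_i|^\beta$ is dominated by a unit exponential, so $\mathbb E|X_i|\le1$ and, with Jensen's inequality for the upper bound,

$$m_-(1-N^{-1/3})-2^{1-N}\le\mathbb EM_N\le(1+\ln N)^{1/\beta}.\qquad∎$$

Take any sequence $\beta=\beta_N\ge1$. Passing to subsequences leaves three cases.

*Case 1: $\beta$ is bounded.* Here $B_{\beta,N}\ge\Psi(\beta,0)\ge\frac14$. Lemma 9 gives $A_{\beta,N}/\sqrt\Lambda\to\infty$.

*Case 2: $\beta>\ln N$.* Apply (6) with only $m=\lfloor\sqrt{\ln N}\rfloor$ competitors, so that $w(0)\le1/m$. For large $N$, we have $\Pr[M_m\le1]\ge1-m/\beta\ge\frac12$. Also $f\ge1/(2e)$ on $[0,1]$. Thus $w(z)\ge z/(4e)$ on $[0,1]$, and $w(16e/m)\ge4/m$.

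By (6) and monotonicity in $N$, $(\sqrt w)'\le\frac12\sqrt{B_{\beta,N}}$. Hence $\sqrt{B_{\beta,N}}\ge\sqrt m/(8e)$. Since $f\le1$, we have $\mathbb EM_N\ge\frac12\mathbb E|X_1|\ge\frac18$. Again $A_{\beta,N}/\sqrt\Lambda\to\infty$.

*Case 3: $\beta\to\infty$ and $\beta\le\ln N$.* We show that $B_{\beta,N}\sim\kappa\beta/2$. The noise converges to the uniform law on $[-1,1]$, and $f(0)\to\frac12$. For fixed $\gamma>0$, the ratio $f^2/(F\bar F)$ therefore stays bounded on $[0,1-\gamma]$. For $x\ge1-\gamma$, equation (7) gives

$$\frac{f(x)^2}{F(x)\bar F(x)}\le\frac{\beta f(0)}{xF(x)}\cdot\frac{e^{-2x^\beta}}{E_1(x^\beta)}\le\frac{\kappa\beta f(0)}{(1-\gamma)F(1-\gamma)}.$$

Letting $\gamma\to0$ shows that $\limsup B_\beta/\beta\le\kappa/2$.

For the converse, let $u$ attain $\kappa$, and take $z=m_--u^{1/\beta}$ in (6). By Lemma 9, $|M_{N-1}-z|^\beta\to u$ in probability, so $w'(z)\to\frac12e^{-u}$. Moreover,

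$$\beta w(z)\le\beta\bar F(u^{1/\beta})+\beta N^{-1/3}\to\tfrac12E_1(u).$$

Hence $\liminf B_{\beta,N}/\beta\ge\kappa/2$.

Writing $\beta=2\Lambda s$, we obtain $A_{\beta,N}^2\sim\kappa\Lambda\,se^{1/s}$. The function $se^{1/s}$ has its unique minimum $e$ at $s=1$, and diverges at $0$ and $\infty$. Together with Cases 1 and 2, this proves the theorem. ∎

## C Proofs for Optimal Aggregation

For $0<\gamma<\frac12$, put $\Theta_\gamma(p)=\arcsin\sqrt{\gamma+(1-2\gamma)p}$. This function is smooth and increasing on $[0,1]$, and satisfies $\Theta_\gamma'(p)\le1/(2\sqrt{p(1-p)})$. It converges uniformly to $\arcsin\sqrt p$ as $\gamma\to0$.

### C.1 Proof of Theorem 4(a)

Give $k$ classes $\lceil K_T\rceil$ votes each, and the others none. One of these $k$ classes, say $a$, is returned with probability $p_0\le1/k$. Let $p_j$ be its probability after it receives $j$ more votes, and put $q_j=\gamma+(1-2\gamma)p_j$.

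Repeat the same histogram $T$ times, record whether each label is $a$, and flip each bit with probability $\gamma$. By post-processing,

$$\mathsf H_\epsilon\big(\mathrm{Ber}(q_{j+1})^{\otimes T}\,\|\,\mathrm{Ber}(q_j)^{\otimes T}\big)\le\delta.$$

We claim that, uniformly in $j$,

$$\frac{|q_{j+1}-q_j|}{\sqrt{q_j(1-q_j)}}\le\frac{\mu+o(1)}{\sqrt T}. \tag{8}$$

Otherwise, for some $\nu>\mu$, the left side is at least $\nu/\sqrt T$ along a subsequence. Replacing each bit by a fresh $\mathrm{Ber}(q_j)$ bit with suitable probability makes it exactly $\nu/\sqrt T$. The third moments in Lemma 8 are then $O_\gamma(T^{-3/2})$. So the divergence tends to $\delta_\nu(\epsilon)>\delta$, a contradiction.

By (8) and Taylor's theorem, each vote increases $\Theta_\gamma(p_j)$ by at most $(\mu+o(1))/(2\sqrt T)$. After $g=\lceil x\sqrt T/\mu\rceil$ votes,

$$\Theta_\gamma(p_g)\le\Theta_\gamma(1/k)+x/2+o(1).$$

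This histogram has gap $g$ and at most $k$ contenders. Let $\gamma\to0$. ∎

### C.2 Proofs of Theorem 4(b) and Proposition 5

**Lemma 10.** *For real $z$ and $|h|\le1$, the likelihood ratio $R$ of $\mathrm{Ber}(G(z+h))$ to $\mathrm{Ber}(G(z))$ satisfies*

$$|\ln R|\le\eta,\qquad \mathbb E(R-1)^2\le e^\eta\lambda^2,\qquad \mathbb E|R-1|^3\le(e^\eta-1)e^\eta\lambda^2.$$

*The Rényi divergence of order $\alpha\ge1$ is at most $\frac\alpha2e^{(\alpha+1)\eta}\lambda^2$.*

*Proof.* Differentiating (2) gives $G'\le\lambda\sqrt{G(1-G)}$ and $G'\le\eta G(1-G)$. By the second bound, the logarithms of $G$, $1-G$ and $G(1-G)$ are $\eta$-Lipschitz. The first then gives

$$|G(z+h)-G(z)|^2\le e^\eta\lambda^2G(z)(1-G(z)).$$

The three displayed claims follow. Taylor's theorem gives $\mathbb ER^\alpha\le1+\frac{\alpha(\alpha-1)}2e^{\alpha\eta}\,\mathbb E(R-1)^2$. This proves the last claim for $\alpha>1$, and $\alpha=1$ follows by a limit. ∎

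*Proof of Theorem 4(b).* Take $K=K_T$, $\omega=(K_T\sqrt T)^{1/2}$, $\eta=T^{-1/4}$ and $\lambda=\nu/\sqrt T$.

For privacy, include $\tilde c$ in the transcript. That step has second moment $O(\omega^{-2})=o(1/T)$ and third moment $O(\omega^{-3})$. Given $\tilde c$, the shortlist is fixed. The two histograms restricted to it have a common maximizer, and their gaps differ by at most 1. At gap zero the output is uniform on $\mathcal L$, so tie-breaking does not matter. The two label laws are therefore a common post-processing of a pair from Lemma 10.

By Lemma 8, the privacy curve is at most $\delta_\nu(\epsilon)+o(1)$. Each fixed $\nu<\mu$ is thus private for large $T$, and we may let $\nu\uparrow\mu$ sufficiently slowly. Lemma 10 with $\alpha=1$ and the chain rule also give (3).

For accuracy, all $N$ Gaussian noises have magnitude below $K_T/4$ with probability $1-o(1)$. On that event, $\mathcal L$ contains the leader and only contenders, so $j=|\mathcal L|\le k$. Restricting to $\mathcal L$ cannot reduce the gap. For $j\ge2$ and fixed $0<p<u_j(x)$, since $\lambda/\eta\to0$,

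$$\lambda\big(G^{-1}(p)-G^{-1}(1/j)\big)\to2\arcsin\sqrt p-2\arcsin j^{-1/2}<x.$$

So the leader is returned with probability at least $u_j(x)-o(1)\ge u_k(x)-o(1)$. ∎

*Proof of Proposition 5.* Reveal the noise of every class except the one whose count changes. The label is then determined by one bit, whose two laws form a pair from Lemma 10. Rényi composition and Lemma 8 give the privacy claims, with $\lambda$ chosen as above.

By (2), each noise is a cosine variable plus $1/\eta$ times a standard logistic variable. With probability at least $1-\gamma$, all $N$ logistic variables have magnitude at most $\ln(2N/\gamma)$. All cosine variables are at most $\pi/(2\lambda)$. The leader's cosine variable exceeds $(\pi/2-x)/\lambda$ with probability $u_\infty(x)$. When both events occur, the leader wins at the stated gap.

Finally, $u_N-u_\infty\le N^{-1/2}$ follows from $\sin^2(y+\theta)-\sin^2y=\sin\theta\,\sin(2y+\theta)$, applied with $0\le\theta\le\arcsin N^{-1/2}$. ∎

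### C.3 Proof of Theorem 6

Write $n=n_T$ and encode classes 1 and 2 as $+1$ and $-1$. Let $g$ be the least integer at least $x\sqrt T/\mu$ with the parity of $n$.

Draw an $n\times T$ vote matrix with independent columns. The sum $\Sigma_t$ of column $t$ is uniform on $\{-g,-g+2,\dots,g\}$, and the column is uniform given its sum. Let $\xi$ be the last row, $D$ the other rows, and $\Sigma_t'=\Sigma_t-\xi_t$. Let $Y_t$ indicate that the $t$-th label of $\mathcal M_T(D\cup\{\xi\})$ is class 1.

*Step 1: some query reveals little.* The conditional mutual information $I(\xi;Y\mid D)$ is at most the expected KL divergence to any reference law depending only on $D$. By (3), it is at most $\mu^2/2+o(1)$.

Given $D$, the $\xi_t$ are independent, and the law of $\xi_t$ depends only on $\Sigma_t'$. Entropy is subadditive and decreases under conditioning, so

$$I(\xi;Y\mid D)\ge\sum_tI(\xi_t;Y_t\mid\Sigma_t').$$

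Fix a $t$ whose term is at most $(\mu^2+o(1))/(2T)$.

*Step 2: its response changes slowly.* Put $p(j)=\Pr[Y_t=1\mid\Sigma_t=j]$. The mechanism sees only the multiset of rows. Given that multiset, $\xi_t=1$ with probability $(n+\Sigma_t)/(2n)$, by exchangeability. Hence $Y_t$ and $\xi_t$ are independent given $\Sigma_t$.

For each of the $g$ values $h\in\{-g+1,-g+3,\dots,g-1\}$, both events $\{\Sigma'_t=h,\ \xi_t=\pm1\}$ have probability at least

$$\rho=\frac{1-g/n}{2(g+1)}.$$

On these events, $Y_t$ has mean $p_\pm=p(h\pm1)$. Put $\bar p=(p_++p_-)/2$ and

$$d_h=\frac{|p_+-p_-|}{2\sqrt{\bar p(1-\bar p)}},$$

with $0/0=0$. The value $h$ contributes to $I(\xi_t;Y_t\mid\Sigma_t')$ at least

$$\rho\min_r\big[\mathrm{KL}(p_+\|r)+\mathrm{KL}(p_-\|r)\big]=\rho\big[\mathrm{KL}(p_+\|\bar p)+\mathrm{KL}(p_-\|\bar p)\big]\ge\rho\,d_h^2.$$

Here KL is taken between Bernoulli laws, and the last step uses $(1+s)\ln(1+s)+(1-s)\ln(1-s)\ge s^2$. Consequently,

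$$\sum_hd_h^2\le(1+o(1))\frac{\mu^2g}T\to0,\qquad \sum_hd_h\le x+o(1),$$

the second by Cauchy–Schwarz.

*Step 3: summation.* Expand $\Theta_\gamma$ about $\bar p$ and use $|p_+-p_-|\le d_h$. This gives $\Theta_\gamma(p_+)-\Theta_\gamma(p_-)\le d_h+O_\gamma(d_h^2)$. Summing over $h$ and letting $\gamma\to0$,

$$\arcsin\sqrt{p(g)}-\arcsin\sqrt{p(-g)}\le x+o(1).$$

Let $u$ be the least accuracy on query $t$ among matrices in the support with $|\Sigma_t|=g$. Then $p(g)\ge u$ and $p(-g)\le1-u$. Hence $2\arcsin\sqrt u-\pi/2\le x+o(1)$, which gives $u\le u_2(x)+o(1)$. ∎

### C.4 Proof of Proposition 7

(a) Repeat Appendix A.2 with $r_h(X_a)r_{-h}(X_b)$, whose $L^3$ derivative at $h=0$ is $S(X_a)-S(X_b)$.

For $\beta=2$, this score is Gaussian with variance 4. Given the other $N-2$ noises, the label takes at most three values. Every approximation of a standard Gaussian by a three-valued variable has mean squared error above $0.19$ [17]. Hence $B^{\rm rep}_{2,N}\le4(1-0.19)=3.24$. For $N=2$, replacement doubles the change in the difference of the counts, so $B^{\rm rep}_{2,2}=4B_{2,2}$.

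(b) In Appendix C.1, move $\lceil g/k\rceil$ votes to $a$ from each of the other $k-1$ tied classes. This creates a gap of at least $g$ in $(k-1)g/k+O(1)$ replacements, which proves the upper bound.

For the lower bound, fix the shortlist and compare both label laws with the law obtained by deleting the changed vote. Lemma 10 and the triangle inequality in $L^2$ give $|\ln R|\le2\eta$ and $\mathbb E(R-1)^2\le4e^{2\eta}\lambda^2$. The proof of Theorem 4(b) then applies with $\lambda$ halved. ∎
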